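\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cpty}{cap}

\begin{document}

\title[Fundamental frequency and spectral gaps]{Beating least squares for the fundamental frequency when the noise has an unknown spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Fundamental frequency model; modified Newton-Raphson algorithm; adaptive estimation; band-limited noise; equilibrium measure}

\begin{abstract}
We study the fundamental frequency model with a known number of non-zero harmonics. The error is a linear process, an ergodic Gaussian process, or an independent sum of the two, with a continuous positive spectral density near the harmonics. We construct a modified Newton-Raphson estimator that uses no knowledge of the error spectrum. Its asymptotic variance never exceeds that of optimally weighted least squares, and it is smaller by an explicit factor whenever the spectrum has a gap anywhere. If the noise lies in the lowest $43\%$ of the frequency range, the variance is at most one fourth of the least squares variance. For Gaussian errors with a regular spectrum, the estimator attains the information bound for a known spectrum. It remains efficient when Gaussian white noise of vanishing variance is added, although the gain survives only if that variance is exponentially small in the sample size. Regularity cannot simply be dropped: no estimator attains the known-spectrum bound for all Gaussian errors in this class.
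\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the estimation of $\lambda$ in the fundamental frequency model
\begin{equation}\label{model}
y(t)=\sum_{j=1}^p[A_j\cos(j\lambda t)+B_j\sin(j\lambda t)]+e(t),\qquad t=-m,\dots,m.
\end{equation}
The sample size is $n=2m+1$, the integer $p$ is known, $0<\lambda<\pi/p$, and the unknown amplitudes satisfy $A_j^2+B_j^2>0$. Centering the time origin changes only the phases, and our results allow the phases to depend on $n$. Let $\mu$ be the spectral measure of the error on $\TT=\mathbb R/2\pi\mathbb Z$, so that $\EE\, e(t)e(0)=\int e^{itx}d\mu(x)$. Let $E$ be its support.

\begin{assum}\label{a1}
The error is the sum of two independent processes, either of which may vanish. One is $\sum_{k\in\mathbb Z}a(k)\epsilon(t-k)$, where $\sum a(k)^2<\infty$ and the $\epsilon(t)$ are i.i.d.\ with mean zero and variance one. The other is a centered stationary Gaussian process whose spectral measure has no atoms.
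\end{assum}

\begin{assum}\label{a2}
There is a symmetric finite union $I$ of non-degenerate closed arcs, with $\lambda,\dots,p\lambda$ in its interior, on which $d\mu=f(x)\,dx/2\pi$ with $f$ continuous and positive.
\end{assum}

Thus every harmonic is covered by noise, and no filter can separate the two. For a positive function $N$, put
\begin{equation}\label{J}
\cJ(N)=\sum_{j=1}^p\frac{j^2(A_j^2+B_j^2)\,N(j\lambda)^3}{24f(j\lambda)}.
\end{equation}
Hannan \cite{H} studied the least squares estimator (LSE) of a frequency in stationary noise. Quinn and Thomson \cite{QT} weighted the harmonics by $1/f(j\lambda)$ and obtained the asymptotic variance $1/\cJ(n)$. This is at most the variance of the LSE, with equality when the values $f(j\lambda)$ agree. For Gaussian noise with a well-behaved positive spectrum, such formulas give the Cram\'er-Rao bound; see Grenander and Rosenblatt \cite{GR} for linear parameters and Stoica and Nehorai \cite{SN} for frequencies.

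Nandi and Kundu \cite{NK}, following Kundu et al.\ \cite{K}, sought a Newton-Raphson step that does better at every frequency without knowledge of the noise. Their Theorem 3.1 asserts that a step with factor $1/4$ has one fourth of the variance of the LSE. That assertion is not correct. With $p=1$, the LSE is an allowed starting value, and the derivative of their criterion vanishes there, so the step returns the LSE itself.

We show that an estimator of the kind they wanted does exist when the noise spectrum has a gap, however far the gap lies from the harmonics. Such noise is excluded by the one-sided linear representation assumed in \cite{NK}. Our estimator has variance at most $(1+o(1))/\cJ(n\rho_E)$, where $\rho_E$ is the equilibrium density of $E$, and $\rho_E>1$ whenever $E\ne\TT$. It is computed from the single observed record, without knowledge of $E$ or $f$. We prove that it is efficient for Gaussian errors with a regular spectrum, also under a vanishing white noise floor. We then prove that for general spectra, ignorance of the spectrum can cost an arbitrarily large factor.

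Several earlier ideas are used. Rosenblatt \cite{R} showed that noise with a spectral gap is exponentially predictable; see also Babayan et al.\ \cite{BGT}. M\'at\'e et al.\ \cite{MNT} and Totik \cite{T0} found the equilibrium density in the asymptotics of Christoffel functions, which are the variances of best linear unbiased estimators for a known spectrum. Our known-spectrum bound, Theorem \ref{known}(a), follows rather directly from the universality theorem of Eichinger et al.\ \cite{ELS}. The filters in the algorithm come from the polynomial inverse image method \cite{T1}, and its last step is of the type used by Bai et al.\ \cite{B}. The gain and its sensitivity to white noise resemble superdirectivity in antenna arrays \cite{GM}. These works do not address attaining the gain when the spectrum is unknown, which is our main concern.

Section \ref{s2} gives the benchmark for a known spectrum. Section \ref{s3} contains the main theorems and the algorithm. Section \ref{s4} evaluates the gain, Section \ref{s5} concludes, and the Appendix contains the proofs.

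\section{Estimation with a Known Spectrum}\label{s2}

Let $\cP_k$ be the space of complex trigonometric polynomials of degree at most $k$. For $Q(x)=\sum_tq_te^{itx}\in\cP_m$, write $Q[y]=\sum_tq_ty(t)$. With $c_j=(A_j-iB_j)/2$ and $c_{-j}=\bar c_j$,
\begin{equation}\label{filter}
Q[y]=\sum_{0<|j|\le p}c_jQ(j\lambda)+Q[e],\qquad
\EE|Q[e]|^2=\|Q\|_\mu^2=\int|Q|^2d\mu.
\end{equation}
Let $K_n$ be the reproducing kernel of $\cP_m$ in $L^2(\mu)$, and define the effective sample size
\[
N_n(x)=f(x)K_n(x,x).
\]
For white noise, $N_n=n$. Let $\sigma_n^2$ be the mean squared error of the best linear predictor of $e(n)$ from $e(1),\dots,e(n-1)$.

We say that an estimator $\lambda^*$ \emph{attains} a sequence $J_n$ if
$\sqrt{J_n}(\lambda^*-\lambda_n)\stackrel d\to\mathcal N(0,1)$
whenever the true frequency is $\lambda_n=\lambda+O(n^{-3/2})$. A \emph{loss} is a bounded, continuous, even function $\ell$ that is non-decreasing on $[0,\infty)$. Put
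\[
R_n(\lambda^*;J_n,C)=\sup_{|u|\le C}\EE_u\,\ell\bigl(\sqrt{J_n}(\lambda^*-\lambda)-u\bigr),
\]
where $\EE_u$ refers to the frequency $\lambda+u/\sqrt{J_n}$. We call $J_n$ an \emph{information bound} if
\[
\lim_{C\to\infty}\liminf_{n\to\infty}R_n(\lambda^*;J_n,C)\ge\EE\,\ell(Z),\qquad Z\sim\mathcal N(0,1),
\]
for every loss and every estimator, including estimators that use the true amplitudes and the law of the error.

\begin{theorem}\label{known}
Let the error be Gaussian and satisfy Assumptions \ref{a1} and \ref{a2}.
\begin{enumerate}
\item[(a)] $\cJ(N_n)$ is an information bound, and an estimator that uses $\mu$ attains it.
\item[(b)] $\cJ(N_n)\ge(1-o(1))\,\sigma_n^{-3/n}\cJ(n)$.
\item[(c)] $\cJ(N_n)/\cJ(n)\to1$ if and only if $\sigma_n^{1/n}\to1$.
\end{enumerate}
\end{theorem}

For the one-sided linear processes of \cite{NK}, $\sigma_n$ has a positive limit. With Gaussian innovations and $f(j\lambda)>0$, the Quinn-Thomson variance is therefore optimal in that setting.

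\section{Modified Newton-Raphson Algorithm}\label{s3}

From now on the spectrum is unknown. We also allow the data to have limited precision.

\begin{assum}\label{a3}
The error in \eqref{model} is replaced by $\wt e(t)=e(t)+\eta_n\xi(t)$, where $\xi$ is standard Gaussian white noise independent of $e$. The unknown level satisfies $\eta_n\to0$ and $m^{-1}\log(1/\eta_n)\to\kappa\in[0,\infty]$. Exact data correspond to $\eta_n=0$ and $\kappa=\infty$.
\end{assum}

Call a pair $(T,d)$, with $d\ge1$ and $T\in\cP_d$ real valued, \emph{admissible} if $|T|\le1$ on $E$ and $|T|\le\cosh(\kappa d)$ on $\TT$. For $\omega$ in the interior of $E$, define
\begin{equation}\label{rho}
\rho(\omega)=\sup\{|T'(\omega)|/d:\ (T,d)\text{ is admissible}\}.
\end{equation}
Write $\rho_E$ for this function when $\kappa=\infty$. The choice $T(x)=\sin(x-\omega)$ shows that $1\le\rho\le\rho_E$. By the sharp form of Bernstein's inequality \cite{L,T2}, $\rho_E$ is the density of the equilibrium measure of $E$ with respect to $dx/2\pi$. For a single band it is Videnskii's factor,
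\begin{equation}\label{band}
\rho_{[-\alpha,\alpha]}(\omega)=\frac{\cos(\omega/2)}{\sqrt{\sin^2(\alpha/2)-\sin^2(\omega/2)}}\ \ge\ \frac1{\sin(\alpha/2)}.
\end{equation}
Comparison with smaller and larger arcs shows that $\rho_E$ is finite, and that $\rho_E>1$ if $E\ne\TT$.

The algorithm below computes $\wh\lambda$ and $\wh J$ from the data and $p$ alone.

\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a3}, there is a deterministic sequence
\[
J_n\ge(1-o(1))\,\cJ(n\rho)
\]
such that $\wh\lambda$ attains $J_n$ and $\wh J/J_n\to1$ in probability. Moreover, $\rho(j\lambda)>1$ for every $j$ if $E\ne\TT$ and $\kappa>0$, and $\rho=1$ otherwise.
\end{theorem}

In particular, $\wh\lambda\pm1.96\,\wh J^{-1/2}$ is an asymptotic $95\%$ confidence interval.

We call $\mu$ \emph{regular} if for every $\varepsilon>0$ there are a neighbourhood $U$ of $E$ and a constant $C$ such that
\begin{equation}\label{reg}
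\sup_U|Q|\le Ce^{\varepsilon k}\|Q\|_\mu\qquad(k\ge1,\ Q\in\cP_k).
\end{equation}
This holds, for example, if $E$ is a finite union of arcs on which the absolutely continuous part of $\mu$ has a positive density almost everywhere. That fact follows from the Erd\H os-Tur\'an criterion and the Bernstein-Walsh inequality \cite[Chapters 3 and 4]{ST}.

\begin{theorem}\label{eff}
Suppose, in addition to Assumptions \ref{a1}--\ref{a3}, that $e$ is Gaussian and $\mu$ is regular. Then $\cJ(n\rho)$ is an information bound, and $\wh\lambda$ attains it.
\end{theorem}

So for regular spectra nothing is lost by not knowing the band, the density or the precision. The next theorem shows that this fails for general spectra, whatever estimator is used. Here $\cpty(I)$ is the logarithmic capacity of $\{e^{ix}:x\in I\}$.

\begin{theorem}\label{imp}
Let the data be exact. Fix the signal, a set $I\ne\TT$ and an even density $f$ on $I$ as in Assumption \ref{a2}. Let $c>\cpty(I)$, let $\ell$ be a loss, and let $\varepsilon>0$. There is a constant $C$ with the following property. For every estimator $\lambda^*$ there is a Gaussian error satisfying Assumptions \ref{a1} and \ref{a2}, with this $I$ and $f$, such that
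\[
\cJ(N_n)\ge\cJ(n)/c
\qquad\text{and}\qquad
R_n(\lambda^*;\cJ(n),C)\ge\EE\,\ell(Z)-\varepsilon
\]
hold together for infinitely many $n$.
\end{theorem}

We have $\cpty(I)<1$, and $\cpty(I)\to0$ as $I$ shrinks to the harmonics. At these sample sizes, knowledge of the spectrum would divide the variance by at least $1/c$, while $\lambda^*$ does essentially no better than weighted least squares.

The idea of the algorithm is as follows. Let $\Ch_k(\cos\vartheta)=\cos k\vartheta$ be the Chebyshev polynomial. If $|T|\le1$ on $E$, the filter $\Ch_k(T)$ does not amplify $e$. It uses $kd$ observations on each side of the origin. Near a zero $\omega$ of $T$, however, it oscillates like a filter that uses $k|T'(\omega)|$ observations on each side, and this number can be larger. We use the data to decide how large $k$ may be for each $T$.

List all pairs $(T,d)$ with $d\ge1$ and $T\in\cP_d$ real valued with rational sine and cosine coefficients. The \emph{candidates} are those among the first $\lfloor\log m\rfloor$ pairs with $d\le\log m$ and $\sup|T|\le\log m$. Put $b=\lfloor m^{3/4}\rfloor$ and
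\[
\wh y(x)=\frac1n\sum_ty(t)e^{-itx},\qquad
D_L(s)=\frac{\sin(L\arcsin s)}{Ls}\quad(L\text{ odd}).
\]
The function $D_L$ is a polynomial of degree $L-1$, bounded by one on $[-1,1]$.

\medskip\noindent{\bf Algorithm:}
\begin{enumerate}
\item Let $\wt\lambda$ maximize $\sum_{j=1}^p|\wh y(j\lambda')|^2$ over the multiples $\lambda'$ of $m^{-5/4}$ in $(0,\pi/p)$. Let $\wh f_j$ be the average of $n|\wh y(j\wt\lambda+km^{-1/4})|^2$ over $1\le k\le\log m$.

\item For each candidate, compute
\[
H_T=\Ch_{\lfloor(m-b)/d\rfloor}(T),\qquad W_T=\sum_{|t|\le b}\bigl|(e^{itx}H_T)[y]\bigr|.
\]
Let $L_T$ be the largest positive odd integer with
\begin{equation}\label{LT}
dL_T\le m-b-b\,\bigl\lfloor m^{-1/4}\log(1+W_T)\bigr\rfloor.
\end{equation}
Put $L_T=0$ if there is none.

\item For each $j$, choose the first candidate that achieves
\begin{equation}\label{M}
M_j=\max_T\frac{L_T\,|T'(j\wt\lambda)|}{1+|T(j\wt\lambda)|}.
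\end{equation}
For this candidate put $L=L_T$ and
\[
S(x)=\pm\frac{T(x)-T(j\wt\lambda)}{1+|T(j\wt\lambda)|},\qquad
G(x)=\cos^{2b}\frac{x-j\wt\lambda}2,
\]
with the sign that makes $S'(j\wt\lambda)$ positive. Compute
\[
U_j=\bigl(G\,D_L(S)\bigr)[y],\qquad V_j=L^{-1}\bigl(G\,D_L'(S)\bigr)[y].
\]

\item Return
\begin{equation}\label{step}
\wh J=\sum_{j=1}^p\frac{4j^2M_j^3|U_j|^2}{3\wh f_j},\qquad
\wh\lambda=\wt\lambda-\frac1{\wh J}\sum_{j=1}^p\frac{4jM_j^2}{\wh f_j}\re(\bar U_jV_j).
\end{equation}
If a quantity is undefined, return $\wh J=1$ and $\wh\lambda=\wt\lambda$.
\end{enumerate}

All these filters have degree at most $m$. Formula \eqref{step} is one Newton-Raphson step for the criterion
\[
\lambda'\mapsto\sum_j(M_j/\wh f_j)\,\bigl|\bigl(G\,D_L(S-S(j\lambda'))\bigr)[y]\bigr|^2,
\]
with the second derivative replaced by $-\wh J/2$.

\section{Numerical Illustration}\label{s4}

Take exact data and noise with a flat spectrum on $[-\alpha,\alpha]$, where $p\lambda<\alpha$. The least squares variance is then $1/\cJ(n)$. The table gives the limiting variance reduction $\cJ(n\rho_E)/\cJ(n)$ for Model 1 of \cite{NK}, in which $\lambda=0.25$ and $A_j^2+B_j^2=34,\ 22.25,\ 14.0625,\ 8$. The entries are calculated from \eqref{band}; they are not simulations.

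\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
$\alpha$ & $0.75\pi$ & $0.5\pi$ & $0.4\pi$\\ \hline
Model 1 & 1.33 & 3.85 & 10.5\\ \hline
Lower bound $\sin^{-3}(\alpha/2)$ & 1.27 & 2.83 & 4.92\\ \hline
\end{tabular}
\end{center}

The lower bound holds for every signal and error in Theorem \ref{main} with exact data and $E\subset[-\alpha,\alpha]$. It exceeds four when $\alpha\le0.43\pi$.

For the flat spectrum, $\sigma_n^{1/n}\to\sin(\alpha/2)$ by \cite{R}. The reduction factor tends to $\sin^{-3}(\alpha/2)$ as $\lambda\to0$, so Theorem \ref{known}(b) is sharp.

\section{Concluding Remarks}\label{s5}

The usual variance formula for a frequency involves the noise spectrum only at the harmonics. The best possible variance also depends on where the noise is absent. A gap increases the effective sample size from $n$ to at least $n\rho_E$, and this increase can be realized without knowing the gap. Finer structure, of the kind used in the proof of Theorem \ref{imp}, can help only an observer who knows it.

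The results have limits. By Theorem \ref{eff}, a first order gain in regular Gaussian noise needs a number of accurate digits proportional to $n$, for any method. The list of candidates was chosen to cover every spectrum, and we make no claim about its performance in small samples. For non-Gaussian errors we prove the improvement but not optimality.

\section*{Appendix}

The letter $C$ denotes constants that may change, and $O^*(\cdot)$ denotes a bound up to a power of $\log m$. Put $\sinc u=(\sin u)/u$ and $\mu_n=\mu+\eta_n^2dx/2\pi$. Let $s(t)$ be the signal in \eqref{model}, and let $\dot s$ be its derivative in $\lambda$. The classical polynomial inequalities used below can be found in \cite{BE}.

We prove Theorems \ref{main} and \ref{eff} first. The estimates leading to Theorem \ref{main} are unchanged if the true frequency moves by $O(n^{-3/2})$, so we simply denote it by $\lambda$.

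\begin{lemma}\label{local}
Let $\omega$ be an interior point of an arc $\Lambda$. There are $C,h>0$ such that, for $k\ge1$, $Q\in\cP_k$ and complex $z$ with $|z-\omega|\le h$,
\[
|Q(z)|\le C\sqrt k\,e^{Ck|\im z|}\|Q\|_{L^2(\Lambda)}.
\]
Hence $|Q^{(l)}(x)|\le C_lk^{l+1/2}\|Q\|_{L^2(\Lambda)}$ for real $x$ near $\omega$.
\end{lemma}

\begin{proof}
Assume $\omega=0$ and $[-\alpha,\alpha]\subset\Lambda$, with $\alpha<\pi$. Put $u=\sin(x/2)/\sin(\alpha/2)$. The even and odd parts of $Q$ are $P_1(u)$ and $\cos(x/2)P_2(u)$, where the $P_i$ are polynomials of degree at most $2k$ with $\|P_i\|_{L^2[-1,1]}\le C\|Q\|_{L^2(\Lambda)}$. Expand them in the Chebyshev polynomials of the second kind, $\sin((l+1)\arccos u)/\sqrt{1-u^2}$. These are $O(e^{Cl|\im u|})$ near zero, so the Cauchy-Schwarz inequality gives the first claim. Cauchy's estimate on circles of radius of order $1/k$ gives the second.
\end{proof}

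We shall twice use the following observation. Write $\wt e(t)=\int e^{itx}dZ_n(x)$ and $\wh a(x)=\sum a(k)e^{-ikx}$. In $\int\phi_n\,dZ_n$, the coefficient of each $\epsilon(k)$ has modulus at most $\int|\phi_n\wh a|\,dx$, and the remaining part is Gaussian and independent. Suppose that
\begin{equation}\label{lind}
\|\phi_n\|_{\mu_n}=O(1),\qquad\int|\phi_n\wh a|\,dx\to0.
\end{equation}
Then, by Lindeberg's theorem, any fixed number of such integrals are jointly asymptotically normal when their covariances converge. Note that $\wh a$ is integrable on $\TT$ and bounded on $I$.

\begin{lemma}\label{init}
$\wt\lambda-\lambda=O_p(m^{-5/4})$, and $\wh f_j\to f(j\lambda)$ in probability.
\end{lemma}

\begin{proof}
Let $\wh e(x)=n^{-1}\sum_t\wt e(t)e^{-itx}$ and $\psi_n(x)=n^{-1}\sum_te^{itx}$. The two components of $e$ are independent and weakly mixing, so $e$ is ergodic. The term $\eta_n\xi$ contributes $o_p(1)$ to $\wh e$, uniformly in $x$. Van der Corput's inequality and the ergodic theorem give, for every $H$,
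\[
\sup_x|\wh e(x)|^2\le\frac2H\sum_{0\le k<H}|\EE\, e(k)e(0)|+o_p(1).
\]
Since $\mu$ has no atoms, Wiener's lemma gives $\sup|\wh e|=o_p(1)$.

For each $k\in\{1,\dots,p\}$, at most one $j\le p$ satisfies $|j\lambda'-k\lambda|<\lambda/(4p)$. Indeed, two such indices would force $p\lambda'<\lambda/2$. The criterion in Step 1 therefore equals
\[
\sum_{k=1}^p|c_k|^2\max_{j\le p}\psi_n(j\lambda'-k\lambda)^2+o_p(1),
\]
uniformly in $\lambda'$. At the grid point nearest to $\lambda$, it tends to $\sum|c_k|^2$. Hence there are indices $j_k\le p$ with $n(j_k\wt\lambda-k\lambda)=o_p(1)$. With probability tending to one they increase strictly in $k$, so that $j_k=k$. Thus $n(\wt\lambda-\lambda)=o_p(1)$.

Near the harmonics, Assumption \ref{a2} gives $\EE|\wh e(x)|^2=O(1/n)$ and $\EE|\wh e\,'(x)|^2=O(n)$. Integrating the derivative, we get
\begin{equation}\label{supe}
\sup_{|x-j\lambda|\le1/n}|\wh e(x)|=O_p(n^{-1/2}).
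\end{equation}
On $|\lambda'-\lambda|\le1/(pn)$, the criterion is consequently $\sum|c_k|^2\psi_n(k(\lambda'-\lambda))^2+O_p(n^{-1/2})$. Also $1-\psi_n(x)^2\asymp n^2x^2$ for $|x|\le1/n$. Comparison with the nearest grid point gives $n^2(\wt\lambda-\lambda)^2=O_p(n^{-1/2})$.

Outside an event of arbitrarily small probability, $\wt\lambda$ takes a bounded number of values. We may therefore treat it as deterministic, as in Le Cam's discretization argument. Put $x_k=j\wt\lambda+km^{-1/4}$ and $\zeta_k=\sqrt n\,\wh e(x_k)$. The signal contributes $O(m^{-1/4})$ to $\sqrt n\,\wh y(x_k)$. Uniformly in $k,l\le\log m$,
\[
\EE\zeta_k\bar\zeta_l=f(j\lambda)1_{k=l}+o(1),\qquad\EE\zeta_k\zeta_l=o(1),
\]
because $n\psi_n^2$ is the Fej\'er kernel and $n|x_k-x_l|\to\infty$ for $k\ne l$. The functions $\sqrt n\,\psi_n(x-x_k)$ satisfy \eqref{lind}. So every sequence of pairs $(\zeta_k,\zeta_l)$ with $k\ne l$ converges in law to two independent complex normal variables. The second moments converge as well, so the $|\zeta_k|^2$ are uniformly integrable. Truncation and Chebyshev's inequality show that their average tends to $f(j\lambda)$.
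\end{proof}

The next lemma shows that one record reveals how much each candidate amplifies the noise.

\begin{lemma}\label{test}
Put $s_T=\|H_T\|_{\mu_n}$. With probability tending to one, $s_T/2\le W_T\le m^2s_T$ for all candidates.
\end{lemma}

\begin{proof}
We may assume $s_T>0$. By \eqref{filter} and Lemma \ref{local}, $\EE W_T\le Cb\sqrt m\,s_T$. So the upper bound fails for a given candidate with probability $O(m^{-3/4})$.

Split $H_T[\wt e]$ into real and imaginary parts, and split each of these into its linear and Gaussian components. One of the four pieces has standard deviation $\varsigma\ge s_T/2$. Suppose it is a real part; the other case is identical. For any signs $\varepsilon_t=\pm1$,
\[
W_T\ge|X|,\qquad X=\sum_{|t|\le b}\varepsilon_t\re\,(e^{itx}H_T)[y].
\]
Averaged over all signs, the variance of the corresponding component of $X$ is $(2b+1)\varsigma^2$. If that component is Gaussian, some choice of signs thus gives $P(|X|\le\varsigma)\le Cb^{-1/2}$.

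Otherwise the piece is $\sum\beta_k\epsilon(k)$, and the component of $X$ is $\sum\gamma_k\epsilon(k)$ with $\gamma_k=\sum_t\varepsilon_t\beta_{k-t}$. The average of $\|\gamma\|_4^4$ over the signs is at most
\[
3\sum_k\Bigl(\sum_{|t|\le b}\beta_{k-t}^2\Bigr)^2\le3(2b+1)\varsigma^4.
\]
Hence some choice of signs satisfies $\|\gamma\|_2^2-\|\gamma\|_4^4/(6\varsigma^2)\ge b\varsigma^2$. For this choice, $\varsigma\le b^{-1/2}\|\gamma\|_2$ and $\|\gamma\|_\infty^4\le6\|\gamma\|_2^4/b$. The Kolmogorov-Rogozin inequality \cite[Chapter III]{P} gives
\[
\sup_xP\Bigl(\Bigl|\sum\gamma_k\epsilon(k)-x\Bigr|\le\varsigma\Bigr)
\le C\,\frac{\max(\varsigma,\|\gamma\|_\infty)}{\|\gamma\|_2}\le Cb^{-1/4},
\]
where $C$ depends only on the law of $\epsilon(0)$. The rest of $X$ is independent of this sum. In both cases $P(W_T<s_T/2)\le Cb^{-1/4}$, and there are at most $\log m$ candidates.
\end{proof}

Call a sequence $F_m\in\cP_m$ \emph{tame} if for every $\varepsilon>0$ there is a neighbourhood $U$ of $E$ such that, for large $m$,
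\[
\sup_U|F_m|\le e^{\varepsilon m},\qquad\sup_\TT|F_m|\le e^{(\kappa+\varepsilon)m}.
\]

\begin{lemma}\label{type}
Let $F_m$ be tame and uniformly bounded on a real neighbourhood of an interior point $\omega$ of $E$. If $F_m(\omega+z/m)\to q(z)$ locally uniformly in $\mathbb C$ along a subsequence, then $|q(z)|\le Ce^{\rho(\omega)|z|}$.
\end{lemma}

\begin{proof}
Tameness is preserved by taking real and imaginary parts and constant multiples. It is also preserved by $F_m\mapsto F_m'/m$, by Lemma \ref{local} near $E$ and by Bernstein's inequality on $\TT$. Let $\|F\|_*$ be the supremum of $\limsup|F_m(x_m)|$ over real sequences $x_m\to\omega$. We claim that every real tame sequence satisfies
\begin{equation}\label{bern}
\|F'/m\|_*\le\rho(\omega)\|F\|_*.
\end{equation}

By scaling, it suffices to show that $\|F\|_*<1$ implies $\|F'/m\|_*\le\rho(\omega)$. In that case there is $h>0$ such that $|F_m|\le1$ on $|x-\omega|\le2h$ for large $m$. Let $x_m\to\omega$, $\delta>0$ and $k=\lceil\delta m\rceil$, and put
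\[
T_m(x)=F_m(x+x_m-\omega)\cos^{2k}\frac{x-\omega}2.
\]
At distance more than $h$ from $\omega$, the cosine factor is at most $e^{-\delta mh^2/4}$. Tameness with $\varepsilon<\delta h^2/4$ shows that $(T_m,m+k)$ is admissible for large $m$. Therefore $|F_m'(x_m)|=|T_m'(\omega)|\le\rho(\omega)(m+k)$. Letting $\delta\to0$ proves \eqref{bern}.

Iterating \eqref{bern} for the real and imaginary parts gives $|q^{(l)}(0)|\le C\rho(\omega)^l$ for all $l$. Now sum the Taylor series.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}

\emph{Step 1: the selected lengths.} Define $L_T^0$ by \eqref{LT} with $s_T$ in place of $W_T$. Define $M_j^0$ by \eqref{M} with $L_T^0$ and $\lambda$ in place of $L_T$ and $\wt\lambda$. These quantities are deterministic. We claim that
\begin{equation}\label{M0}
\liminf M_j^0/m\ge\rho(j\lambda).
\end{equation}

Put $\omega=j\lambda$ and let $0<r<\rho(\omega)$. Take an admissible pair with $|T'(\omega)|>rd$. If $T(\omega)\ne0$, shrink $T$ slightly so that $T(\omega)=\cos\vartheta$ with $\vartheta/\pi$ irrational. The pair $(\Ch_k(T),kd)$ is admissible. At $\omega$ it has value $\cos k\vartheta$ and derivative at least $k|T'(\omega)\sin k\vartheta|$ in modulus. Choosing $\cos k\vartheta$ near zero, we obtain an admissible pair, again called $(T,d)$, with
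\[
|T'(\omega)|>rd\,(1+|T(\omega)|).
\]
After shrinking once more and perturbing, we may assume that the coefficients are rational and that $\sup|T|<\cosh(\kappa d)$. This pair is eventually a candidate. We have $|H_T|\le1$ on $E$. On $\TT$, either $|H_T|\le1$ or $|H_T|\le e^{\kappa'm}$ for some $\kappa'<\kappa$. Thus $s_T=O(1)$ and $L_T^0\sim m/d$, which proves \eqref{M0}.

Work on the event of Lemma \ref{test}, intersected with $|\wt\lambda-\lambda|\le Cm^{-5/4}$. Its probability can be made arbitrarily close to one. On it, $\log(1+W_T)=\log(1+s_T)+O(\log m)$. So each $L_T$ takes one of at most three deterministic values, and $L_T=L_T^0+O(b)$. If $L_T>0$, then \eqref{LT} gives $\log(1+W_T)\le2\sqrt m$. The first two derivatives of every candidate are $O^*(1)$. It follows that the triple $(\wt\lambda,T,L)$ used for the $j$th harmonic lies in a deterministic set of $O(\log m)$ triples, each satisfying
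\begin{equation}\label{triple}
s_T\le2e^{2\sqrt m},\qquad M_j=M_j^0\bigl(1+O(m^{-1/5})\bigr),\qquad m/2\le M_j=O^*(m).
\end{equation}

\emph{Step 2: the filters.} Fix one such triple. Put $Q_0=GD_L(S)$ and $Q_1=GD_L'(S)/L$, and let $\Lambda_j=\{|x-\omega|\le m^{-1/10}\}$.

As polynomials in the variable $T$, both $D_L(S)$ and $D_L'(S)/L$ have degree at most $\lfloor(m-b)/d\rfloor$. By Markov's inequality they are bounded by $m$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, they are at most $m\max(1,|H_T|)$ everywhere on $\TT$. Outside $\Lambda_j$ we have $G\le\exp(-m^{0.54})$ for large $m$. Hence \eqref{triple} and Lemma \ref{local} give, for $l=0,1$,
\begin{equation}\label{outer}
\|Q_l1_{\TT\setminus\Lambda_j}\|_{\mu_n}+\sum_{0<|k|\le p,\ k\ne j}|Q_l(k\lambda)|=O(m^{-10}).
\end{equation}

On $\Lambda_j$, put $u=M_j(x-j\wt\lambda)$. Since $LS'(j\wt\lambda)=M_j$, Taylor's formula gives
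\[
L\arcsin S(x)=u+O^*(u^2/m),\qquad G(x)=1+O(u^2/m).
\]
Also $|u|/m=O^*(m^{-1/10})$ and $1/L=O^*(1/m)$. Using $D_L(s)=\sinc(L\arcsin s)\,(\arcsin s)/s$ and its derivative, we obtain on $\Lambda_j$
\begin{equation}\label{inner}
|Q_l(x)|\le\frac C{1+|u|},\qquad Q_l(x)=\sinc^{(l)}(u)+O^*\Bigl(\frac{1+u^2}m\Bigr).
\end{equation}

Put $u^0=M_j^0(x-\omega)$ and $\phi_{j,l}(x)=(M_j^0)^{1/2}\sinc^{(l)}(u^0)1_{\Lambda_j}(x)$. This function does not depend on the triple. We have $|u-u^0|\le Cm^{-1/5}(1+|u^0|)$. Apply the second part of \eqref{inner} where $|u^0|\le m^{1/10}$, the first part on the rest of $\Lambda_j$, and \eqref{outer} outside $\Lambda_j$. The result is
\[
\bigl\|(M_j^0)^{1/2}Q_l-\phi_{j,l}\bigr\|_{\mu_n}^2=O(m^{-1/10}).
\]
Summing this bound over the $O(\log m)$ triples shows that the selected filters satisfy
\begin{equation}\label{noise}
(M_j^0)^{1/2}Q_l[\wt e]=\int\phi_{j,l}\,dZ_n+o_p(1).
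\end{equation}

\emph{Step 3: the limit law.} Let $X_j=\int\phi_{j,1}dZ_n$. At $x=\omega$ we have $u=jM_j(\lambda-\wt\lambda)=O^*(m^{-1/4})$. By \eqref{inner}, $Q_0(\omega)=1+O^*(m^{-1/2})$ and $Q_1(\omega)=-u/3+O^*(m^{-3/4})$. With \eqref{filter}, \eqref{outer} and \eqref{noise}, this gives
\[
U_j=c_j+O_p(m^{-0.4}),\qquad V_j=-c_ju/3+(M_j^0)^{-1/2}(X_j+o_p(1)).
\]
Consequently
\begin{equation}\label{each}
\wt\lambda-\frac3{jM_j}\re\frac{V_j}{U_j}
=\lambda-\frac3{j(M_j^0)^{3/2}}\Bigl(\re\frac{X_j}{c_j}+o_p(1)\Bigr).
\end{equation}

Since $\int_{\mathbb R}(\sinc')^2=\pi/3$, we have $\EE|X_j|^2\to f(j\lambda)/6$. The arcs $\pm\Lambda_j$ are disjoint for large $m$, and \eqref{lind} holds because $\int|\phi_{j,1}|\,dx=O^*(m^{-1/2})$. Thus the variables $\re(X_j/c_j)$ are asymptotically independent and normal, with variances $f(j\lambda)/(12|c_j|^2)$. The estimator in \eqref{each} therefore has asymptotic variance $1/w_j$, where
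\[
w_j=\frac{4j^2|c_j|^2(M_j^0)^3}{3f(j\lambda)}.
\]
By \eqref{step} and Lemma \ref{init}, $\wh\lambda$ is the weighted average of these estimators with weights $w_j(1+o_p(1))$, and $\wh J$ is the sum of the weights. So $\wh\lambda$ attains $J_n=\sum w_j$. By \eqref{M0}, $J_n\ge(1-o(1))\cJ(n\rho)$.

\emph{Step 4: strict gain.} If $E=\TT$ or $\kappa=0$, Bernstein's inequality gives $\rho=1$. Suppose that $E\ne\TT$ and $\kappa>0$. Since $\rho_E(\omega)>1$, there is a real $T\in\cP_d$ with $|T|\le1$ on $E$ and $|T'(\omega)|>d$. Choose $\kappa_0<\infty$ with $\sup|T|\le\cosh(\kappa_0d)$, and choose $\beta\in(0,1)$ with $\beta\kappa_0\le\kappa$. For $k=\lfloor\beta m/d\rfloor$, the sequence
\[
F_m(x)=\Ch_k(T(x))\cos\bigl((m-kd)(x-\omega)\bigr)
\]
is tame and bounded on $E$. Along a subsequence, $F_m(\omega+z/m)$ tends to $\cos(\vartheta+\beta rz)\cos((1-\beta)z)$, with $\vartheta$ real and $r\ge|T'(\omega)|/d$. Lemma \ref{type} gives $\rho(\omega)\ge\beta r+1-\beta>1$. \qed

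\medskip\noindent{\bf Proof of Theorem \ref{eff}.}
Let $\Gamma$ be the covariance matrix of the observations, and put $v(x)=\Gamma^{-1/2}(e^{itx})_{|t|\le m}$. The whitened data are
\begin{equation}\label{white}
\Gamma^{-1/2}y=\sum_{0<|j|\le p}c_jv(j\lambda)+\zeta,
\end{equation}
where $\zeta$ is a standard normal vector. By duality and Lemma \ref{local}, near the harmonics
\begin{equation}\label{vbound}
\|v^{(l)}(x)\|=\sup\{|Q^{(l)}(x)|:Q\in\cP_m,\ \|Q\|_{\mu_n}\le1\}=O(n^{l+1/2}).
\end{equation}
When the frequency moves by $O(n^{-3/2})$, the mean in \eqref{white} is therefore linear in it, up to an error of norm $O(n^{-1/2})$. Up to a vanishing total variation distance, the experiment is equivalent to a one-dimensional normal location model with information
\[
\Phi_n=\|\Gamma^{-1/2}\dot s\|^2=\sup_{\|Q\|_{\mu_n}\le1}\Bigl|\sum_{0<|j|\le p}jc_jQ'(j\lambda)\Bigr|^2.
\]
By the minimax theorem for a normal mean \cite[Chapter 8]{V}, any sequence of exact order $n^3$ that is at least $(1-o(1))\Phi_n$ is an information bound. Regularity has not been used so far.

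Let $Q_m$ achieve the last supremum. The sequence $m^{-1/2}Q_m$ is tame, by \eqref{reg} and the bound $\sup|Q_m|\le\sqrt n/\eta_n$. It is bounded near the harmonics by Lemma \ref{local}. By the same lemma and Montel's theorem, every subsequence has a further one along which $m^{-1/2}Q_m(j\lambda+z/m)\to q_j(z)$ for all $0<|j|\le p$. Fatou's lemma gives
\[
\sum_j\frac{f(j\lambda)}{2\pi}\int_{\mathbb R}|q_j|^2\le1.
\]
By Lemma \ref{type} and the Paley-Wiener theorem, the Fourier transform of $q_j$ is supported in $[-\rho(j\lambda),\rho(j\lambda)]$. Hence
\[
|q_j'(0)|^2\le\frac{2\rho(j\lambda)^3}3\cdot\frac1{2\pi}\int_{\mathbb R}|q_j|^2.
\]
Along the subsequence, $\Phi_n/m^3-|\sum jc_jq_j'(0)|^2\to0$. The Cauchy-Schwarz inequality and the evenness of $\rho$ now give
\begin{equation}\label{upper}
\Phi_n\le(1+o(1))\,m^3\sum_{0<|j|\le p}\frac{2j^2|c_j|^2\rho(j\lambda)^3}{3f(j\lambda)}=(1+o(1))\cJ(n\rho).
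\end{equation}
So $\cJ(n\rho)$ is an information bound.

Let $J_n$ be as in Theorem \ref{main}. If $\cJ(n\rho)/J_n\to r^2<1$ along a subsequence, then $R_n(\wh\lambda;\cJ(n\rho),C)\to\EE\,\ell(rZ)$ along it, for every $C$. This contradicts the bound for a loss that is strictly increasing on $[0,\infty)$. Hence $J_n\sim\cJ(n\rho)$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{known}.}
We keep the preceding notation, with $\eta_n=0$, so that $K_n(z,w)=\langle v(z),v(w)\rangle$. Let $\omega$ be one of the points $\pm j\lambda$, and put $N=N_n(\omega)$. Lemma \ref{local} gives $N=O(n)$, and the test function $\psi_n(x-\omega)$ gives $N\ge(1-o(1))n$.

We use Theorem 1.11 of \cite{ELS}. It applies at any point where the Poisson integral of $\mu$ has a finite positive non-tangential limit, and hence at $\omega$. In our notation it states that
\begin{equation}\label{els}
\frac{K_n(\omega+z/N,\omega+w/N)}{K_n(\omega,\omega)}\to\sinc\frac{z-\bar w}2
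\end{equation}
locally uniformly in $(z,w)\in\mathbb C^2$.

\emph{(a)} Differentiating \eqref{els}, we get
\[
\|v(\omega)\|^2=\frac N{f(\omega)},\qquad
\|v'(\omega)\|^2\sim\frac{N^3}{12f(\omega)},\qquad
\langle v'(\omega),v(\omega)\rangle=o(n^2).
\]
For real $w$, the polynomial $Q=n^{-1/2}K_n(\cdot,\omega+w/N)$ has $\|Q\|_\mu^2\sim N/(nf(\omega))$. Since $\int\sinc^2(z/2)\,dz=2\pi$, \eqref{els} shows that this mass concentrates at $\omega$. If $\omega'$ is a different harmonic, Lemma \ref{local} on a small arc around $\omega'$ gives $K_n(\omega'+z/n,\omega+w/N)/n\to0$. These functions are locally bounded and holomorphic in $(z,\bar w)$, so their derivatives also tend to zero. Thus the vectors $v,v'$ at different harmonics are asymptotically orthogonal. It follows that $\Phi_n\sim\cJ(N_n)$, which is therefore an information bound.

To attain it, scale the amplitudes by $n^{1/2}$ and the frequency by $n^{3/2}$. Let $X$ be the Jacobian of the mean in \eqref{white} in these coordinates. We have shown that $X^TX$ is asymptotically diagonal, with diagonal entries bounded away from zero and infinity. Within a bounded distance of the true parameter, $X$ varies by $o(1)$, by \eqref{vbound}. Also $X^T\zeta$ varies by $o_p(1)$. Indeed, for $l=0,1$, the total variation of $n^{-l-1/2}v^{(l)}(x)^T\zeta$ over an interval of length $O(n^{-3/2})$ has mean $O(n^{-1/2})$.

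Start from $\wh\lambda$ and the estimates $\wh y(j\wh\lambda)$ of $c_j$. Their scaled errors are $O_p(1)$, by Theorem \ref{main} and \eqref{supe}. One Gauss-Newton step in \eqref{white} then has scaled error $(X^TX)^{-1}X^T\zeta+o_p(1)$. Its frequency component attains $\cJ(N_n)$.

\emph{(b)} It suffices to prove that $\liminf\sigma_n^{1/n}\ge1/r$ along any subsequence on which $N/n\to r$. Fix $Y\ge1$ and put $z_0=e^{i\omega-Y/n}$.

Let $k(z,w)$ be the reproducing kernel of the algebraic polynomials of degree less than $n$, with $\mu$ viewed on the unit circle. Let $\varphi$ be the orthonormal polynomial of degree $n$, and write $P^*(z)=z^n\overline{P(1/\bar z)}$. The Christoffel-Darboux formula \cite{S} says that
\begin{equation}\label{cd}
(1-z\bar w)k(z,w)=P(z)\overline{P(w)}-P^*(z)\overline{P^*(w)}
\end{equation}
for $P=\varphi^*$. Direct expansion shows that it also holds for
\[
P=\frac{\varphi^*-\bar a\varphi}{\sqrt{1-|a|^2}},\qquad a=\frac{\varphi(z_0)}{\varphi^*(z_0)}.
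\]
This $P$ has no zeros in the closed disc, and $P^*(z_0)=0$. Hence $|P(0)|^2\ge k(0,0)=\sigma_n^{-2}$. By \eqref{els},
\[
|P(z_0)|^2=(1-|z_0|^2)k(z_0,z_0)\to\frac{2e^{-Y}\sinh(rY)}{f(\omega)}\le Ce^{(r-1)Y}.
\]

The polynomial $P^*$ is the $n$th orthonormal polynomial of $|P|^{-2}dx/2\pi$, up to a unimodular factor. By \eqref{cd}, this measure and $\mu$ give the same norm to polynomials of degree less than $n$. The Poisson kernel at $z_0$ is within absolute constant factors of $(1-|z_0|^2)|\sum_{l<n}\bar z_0^{\,l}e^{ilx}|^2$. So for large $n$ the Poisson integral of $|P|^{-2}$ at $z_0$ is at most a constant independent of $Y$.

The real linear map $\Psi\mapsto\re(\Psi\bar P)$ sends polynomials of degree at most $n$ to real trigonometric polynomials of degree at most $n$. Its kernel is $i\mathbb RP$, so it is onto by a dimension count. Choose $\Psi$ with $\re(\Psi\bar P)=1$ on the circle and with $\Psi(z_0)/P(z_0)$ real. Then $\re(\Psi/P)$ is the Poisson integral of $|P|^{-2}$.

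Put $\Omega=(P+\Psi)/2=P(1+\Psi/P)/2$. This polynomial has no zeros in the closed disc, and $|\Omega|^2\ge\re(\Psi\bar P)=1$ on the circle. Therefore, for large $n$,
\[
|\Omega|\ge1\text{ in the disc},\qquad|\Omega(0)|\ge\frac1{2\sigma_n},\qquad|\Omega(z_0)|^2\le Ce^{(r-1)Y}.
\]
The function $h(z)=z\Omega(z)^{-2/n}$ maps the disc into itself. Each zero of $\Omega$ contributes less than $1/2$ to $\re(z\Omega'/\Omega)$. So $\re(zh'/h)>0$, and $h$ is starlike and univalent. Pick's inequality for such maps states that
\[
\frac{|h(z_0)|}{(1-|h(z_0)|)^2}\le|h'(0)|\,\frac{|z_0|}{(1-|z_0|)^2}.
\]
It is the Koebe growth theorem applied to the composition of the Koebe function with a rotation of $h$. Here $|h'(0)|\le(2\sigma_n)^{2/n}$ and $|h(z_0)|\ge e^{-(rY+C)/n}$. Letting $n\to\infty$ gives $\liminf\sigma_n^{1/n}\ge Y/(rY+C)$. Now let $Y\to\infty$.

\emph{(c)} Since $\sigma_n$ is bounded, necessity follows from (b). Conversely, let $\sigma_n^{1/n}\to1$, and let $\alpha_l$ be the partial autocorrelations. By the Levinson recursion, the monic orthogonal polynomial of degree $k$ has squared norm $\sigma_{k+1}^2=\sigma_1^2\prod_{l\le k}(1-\alpha_l^2)$, and it is bounded on the circle by $\prod_{l\le k}(1+|\alpha_l|)$. Thus $\sum_{l\le k}\alpha_l^2=o(k)$, whence $\sum_{l\le k}|\alpha_l|=o(k)$. The orthonormal polynomials are therefore $e^{o(k)}$ uniformly on the circle, and \eqref{reg} holds with $U=\TT$. This forces $E=\TT$, since otherwise $\cos^{2k}((x-x_0)/2)$ with $x_0\notin E$ would violate it. So $\rho=1$, and \eqref{upper} gives $\cJ(N_n)\le(1+o(1))\cJ(n)$. The reverse inequality follows from (b). \qed

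\medskip\noindent{\bf Proof of Theorem \ref{imp}.}
We shall add close pairs of weak spectral lines. A pair at known positions occupies two complex dimensions of the data, but a pair at unknown positions fills three.

\emph{Step 1: reduction.} Let $\mu_I=f1_I\,dx/2\pi$. Let $\mathcal M$ consist of the measures $\mu_I+\nu$, where $\nu$ is a symmetric positive measure of mass at most one on the closure of $\TT\setminus I$. With the weak topology, $\mathcal M$ is a compact metrizable space, and its non-atomic members form a dense $G_\delta$ set.

Fix $c'\in(\cpty(I),c)$. Choose $C_0$ large and $\tau>0$ small so that the following holds. If $u$ is uniform on $[-C_0,C_0]$, the Bayes risk for estimating $u$ from one $\mathcal N(u,1-\tau)$ observation exceeds $\EE\,\ell(Z)-\varepsilon/2$. Put
\[
\mathcal G_n=\{\mu\in\mathcal M:\ \sigma_n^{3/n}<c',\ \ R_n(\lambda^*;\cJ(n),C_0)>\EE\,\ell(Z)-\varepsilon\}.
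\]
The covariance matrix is non-singular and continuous on $\mathcal M$, so $\mathcal G_n$ is open. We show that every non-empty open set $\mathcal O$ meets $\mathcal G_n$ for all large $n$. Baire's theorem then gives a non-atomic $\mu$ in infinitely many $\mathcal G_n$, and Theorem \ref{known}(b) finishes the proof with $C=C_0$.

\emph{Step 2: the hidden lines.} Choose $\mu_I+\nu_0\in\mathcal O$, with $\nu_0$ finitely supported and of mass less than one. Put $r=\lceil n/3\rceil$ and $\delta=n^{-10}$. Consider the lattice points $a\in(2\pi/r)\mathbb Z$ in $[0,\pi]$ whose distance from $I$ exceeds $\delta$. For each of them, and for $l=1,2$, add atoms of mass $n^{-2}$ at $\pm x_{a,l}$, where $x_{a,l}=a+\delta\theta_{a,l}$. The $\theta_{a,l}$ are independent, with fixed smooth densities supported in $[1/5,2/5]$ for $l=1$ and in $[3/5,4/5]$ for $l=2$. The added mass is $O(1/n)$. So for large $n$ the resulting measure $\mu_\theta$ lies in $\mathcal O$ for all $\theta$.

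By moving zeros of $(z^r-1)^2(z^2-1)^2$ by at most $\delta$, we obtain a monic polynomial that vanishes at all the added atoms. It is bounded on the circle by a power of $n$. Multiply it by a fixed monic polynomial that vanishes on the support of $\nu_0$. Then bring the degree to $n-1$ with a monic polynomial of least maximum modulus on $I$. That factor has degree $n/3+O(1)$ and maximum modulus $\cpty(I)^{n/3}e^{o(n)}$ on $I$. Hence $\sigma_n^{3/n}<c'$ for large $n$, uniformly in $\theta$.

\emph{Step 3: unknown lines conceal very small shifts.} Write the error as $e'+e_0+F$, with independent terms. Here $e'$ has spectrum $(1-\tau)\mu_I$, $e_0$ has spectrum $\nu_0$, and
\[
F(t)=(\Sigma^{1/2}\zeta)_t+\frac{\sqrt2}n\sum_{a,l}\re\bigl(g_{a,l}e^{itx_{a,l}}\bigr),\qquad|t|\le m.
\]
The matrix $\Sigma$ is the covariance matrix for $\tau\mu_I$. The entries of $\zeta$ and the real and imaginary parts of the $g_{a,l}$ are independent standard normal variables. Regard $F\in\mathbb R^n$ as a function of the random vector $\Theta=(\theta,g,\zeta)$. We claim that for some $K$, uniformly in $w\in\mathbb R^n$,
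\begin{equation}\label{tv}
d_{TV}(F+w,F)\le o(1)+n^K\|w\|.
\end{equation}

Let $q\in\mathbb R^n$ be a unit vector and put $Q(x)=\sum q_te^{itx}$. Then
\[
\|\nabla_\Theta(q^TF)\|^2=\tau\|Q\|_{\mu_I}^2+\frac2{n^2}\sum_{a,l}\Bigl(|Q(x_{a,l})|^2+\delta^2\bigl|\re\bigl(g_{a,l}Q'(x_{a,l})\bigr)\bigr|^2\Bigr).
\]
Call $g$ good if $|g_{a,l}|\le n$ and $|\im(g_{a,1}\bar g_{a,2})|\ge n^{-2}$ for all $a,l$. We show that for good $g$ and large $n$, this gradient has norm at least $\delta^4$.

Suppose not. Then $|Q(x_{a,l})|\le n\delta^4$ and $|\re(g_{a,l}Q'(x_{a,l}))|\le n\delta^3$. Put $\Delta=x_{a,2}-x_{a,1}$, so that $\Delta\asymp\delta$. Since $|Q^{(k)}|\le n^{k+1}$, Taylor's formula gives
\[
Q'(x_{a,l})=(-1)^l\Delta\,Q''(a)/2+O(n^4\delta^2).
\]
Thus $\re(g_{a,l}Q''(a))=O(n^5\delta)$ for $l=1,2$. Because $g$ is good, these two real equations give $Q''(a)=O(n^8\delta)$. The values $Q(a)$ and $Q'(a)$ satisfy the same bound.

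At lattice points within $\delta$ of $I$, the same three bounds follow from the Markov-Nikolskii inequality $\sup_I|Q^{(k)}|\le Cn^{2k+1}\|Q\|_{\mu_I}$. Since $Q(-x)=\overline{Q(x)}$, they hold on the whole lattice. Discrete Fourier inversion now gives, for each residue $t_0$,
\[
\sum_{t\equiv t_0\ (\mathrm{mod}\ r)}t^kq_t=O(n^8\delta),\qquad k=0,1,2.
\]
Each residue class contains at most three observation times. Their Lagrange interpolation polynomials have bounded coefficients, so every $q_t$ is $O(n^{-2})$. This contradicts $\|q\|=1$.

The variable $\im(g_{a,1}\bar g_{a,2})$ has a bounded (Laplace) density. So there is a smooth cutoff $0\le\chi(g)\le1$, supported on good $g$, with $\EE\chi\to1$ and with gradient bounded by a power of $n$. Let $X$ be the Jacobian of $F$. On the support of $\chi$, the first two derivatives of $F$ are bounded by a power of $n$, and $\|(XX^T)^{-1}\|\le\delta^{-8}$. The vector field $V=X^T(XX^T)^{-1}w$ and its divergence are therefore at most $n^{K'}\|w\|$ there, for some $K'$.

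Let $\varpi$ be the density of $\Theta$; it satisfies $\int|\nabla\varpi|=O(n)$. For smooth compactly supported $\phi$ with $|\phi|\le1$, the identity $XV=w$ and integration by parts give
\[
\Bigl|\frac d{du}\EE[\chi\,\phi(F+uw)]\Bigr|
=\Bigl|\int\phi(F+uw)\operatorname{div}(\chi\varpi V)\,d\Theta\Bigr|\le n^K\|w\|.
\]
Integrating over $u\in[0,1]$ and using $\EE\chi\to1$ proves \eqref{tv}.

\emph{Step 4: the risk.} Let $s_u$ be the signal with frequency $\lambda+u/\sqrt{\cJ(n)}$, for $|u|\le C_0$. Choose a real sequence $\psi$ with sum one whose Fourier transform is smooth, even and supported in a sufficiently small neighbourhood of zero. Put
\[
W=\psi*1_{[-m-b,m+b]},\qquad\Delta_u(t)=W(t)(s_u(t)-s_0(t)),\quad t\in\mathbb Z.
\]
The Fourier transform of $\Delta_u$ is supported in $I$. On $|t|\le m$, the difference $W(t)-1$ is smaller than any power of $1/n$. By \eqref{tv}, when $\theta$ is random we may replace the data $s_u+e'+e_0+F$ by $s_0+(\Delta_u+e')+e_0+F$. The total variation error is $o(1)$, uniformly in $u$.

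The new data are a randomized function of the infinite sequence $\Delta_u+e'$. This is a Gaussian shift experiment. In it, a sequence with Fourier transform $\wh\Delta$ supported in $I$ has squared norm $\int_I|\wh\Delta|^2/((1-\tau)f)\,dx/2\pi$. In $\ell^2(\mathbb Z)$, and hence in this norm,
\[
\Delta_u=uW\dot s/\sqrt{\cJ(n)}+O(n^{-1/2}).
\]
The sequence $tW(t)$ has squared $\ell^2$ norm asymptotic to $n^3/12$, and its first differences have squared norm $O(n^2)$. Its Fourier transform therefore concentrates at zero. So the squared norm of $W\dot s/\sqrt{\cJ(n)}$ in the shift experiment is
\[
\frac{1+o(1)}{(1-\tau)\cJ(n)}\sum_{0<|j|\le p}\frac{j^2|c_j|^2n^3}{12f(j\lambda)}\longrightarrow\frac1{1-\tau}.
\]
Asymptotically, then, the data are no more informative than one $\mathcal N(u,1-\tau)$ observation. For large $n$ the risk of $\lambda^*$, averaged over $u$ and $\theta$, exceeds $\EE\,\ell(Z)-\varepsilon$. Together with Step 2, this gives a value of $\theta$ with $\mu_\theta\in\mathcal O\cap\mathcal G_n$. \qed

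\end{document}
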